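# An Airy law for ties in the ranking of assignments with random integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $n\times n$ assignment problem with independent costs, uniform on $L$ consecutive integers, and suppose that $n^{3/2}/(\sqrt3\,L)$ tends to a finite limit $x$. It is shown that the number of optimal assignments converges in distribution. The probability that the best assignment is strictly cheaper than the second best tends to $\mathbb E\,e^{-x\mathcal B}$, where $\mathcal B$ is the area under the standard Brownian excursion. The limiting distribution has mean $\mathbb E\,e^{x\mathcal B}$. The range $L=o(n^{3/2})$ is not treated.

**Key words:** Assignment problem, ranking, isolation lemma, Airy distribution

**AMS classification:** 90C27, 60C05, 05C80

## 1 Introduction

The assignment problem asks for a cheapest pairing of $n$ rows with $n$ columns. Its ranking version asks for the $K$ cheapest pairings $a_1,\dots,a_K$, in order of cost. Murty [13] gave the first ranking algorithm. Chegireddy and Hamacher [5] obtained time $O(Kn^3)$, and Pascoal, Captivo and Clímaco [17] reached the same bound by reordering Murty's subproblems.

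Such algorithms are commonly tested on random integer costs, which in [17] are drawn from $\{0,\dots,1000\}$. With these data one question comes before the ranking itself: is $a_2$ any worse than $a_1$? More generally, one wants to know how many alternative solutions are available at no extra cost.

If the costs are uniform on $L$ consecutive integers, the isolation lemma of Mulmuley, Vazirani and Vazirani [12] gives a unique optimum with probability at least $1-n^2/L$. To our knowledge, the actual probability has not been determined. Much is known about the optimal value for continuous costs [1, 11, 14], where there are no ties, and Parviainen [16] studied that value for integer costs.

This work locates the scale at which ties appear and gives their probability throughout that scale. If $n^{3/2}/(\sqrt3L)\to x\in(0,\infty)$, then

$$
\Pr\bigl(c(a_2)>c(a_1)\bigr)\ \longrightarrow\ \mathbb E\,e^{-x\mathcal B}
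=\sqrt{2\pi}\,x\sum_{k\ge1}\exp\bigl(-2^{-1/3}\omega_kx^{2/3}\bigr). \tag{1}
$$

Here $\mathcal B$ is the Brownian excursion area, whose law is known as the Airy distribution, and $-\omega_1,-\omega_2,\dots$ are the zeros of the Airy function. The series for $\mathbb E\,e^{-x\mathcal B}$ is classical [10]. For $x=0$ the limit is 1, so $L\gg n^{3/2}$ suffices for uniqueness, where the isolation lemma needs $L\gg n^2$. The number of tied optima also has a limit law, with mean $\mathbb E\,e^{x\mathcal B}$.

The proof conditions on a canonical dual solution and shows that the number of optima then depends asymptotically on a single parameter. The limit can therefore be computed in a simpler model with the same parameter.

Several ingredients come from earlier work. The dual solution obtained by deleting one row at a time, and its law for exponential costs, go back to Nair, Prabhakar and Sharma [14]. The associated spanning tree is studied or used, in the absence of ties, in [4, 11, 20]. The description of random trees through birthday coincidences follows [3, 18], and the counting of digraphs by their search trees follows [9, 19]. Airy functions also govern the acyclicity of critical random digraphs [6]. The new points here are the reweighting that accounts for ties, the proof that its effect is universal, and the evaluation of its normalising constant.

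Section 2 describes the optimal assignments through the dual solution. Section 3 proves the limit theorem. Section 4 evaluates the formulas, and Section 5 concludes.

## 2 The assignment problem

Let $V=\{1,\dots,n\}$ be the set of rows, and let $c_{ij}$ be the nonnegative integer cost of pairing row $i$ with column $j$. Let $Z$ be the number of optimal assignments, so that $c(a_K)=c(a_1)$ exactly when $K\le Z$.

Given row potentials $u\in\mathbb R^V$, the *level* of column $j$ is $s_j=\max_i(u_i-c_{ij})$. Let $N_j$ be the set of rows attaining this maximum, and call the edges from $j$ to $N_j$ *tight*. Thus $c_{ij}\ge u_i-s_j$, with equality exactly on tight edges.

A bipartite graph with $n$ rows and $n-1$ columns will be called *flexible* if it has a perfect matching after the deletion of any one row. Let $\mathcal P$ be the transportation polytope with column sums $1$ and row sums $(n-1)/n$. A graph is flexible if and only if it supports a point of $\mathcal P$. In one direction, average the $n$ matchings. In the other, every nonempty set $J$ of columns has more than $|J|$ neighbours, and Hall's theorem applies.

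**Lemma 1.** *Up to an additive constant, there is exactly one $u$ for which the tight graph $H$ of the first $n-1$ columns is flexible, and it can be taken integral. For this $u$, the optimal assignments are the perfect matchings of the tight graph of all $n$ columns.*

*Proof.* An optimal dual solution of the minimum cost problem on $\mathcal P$ gives such a $u$. Let $m_i$ be the least cost of matching the first $n-1$ columns to $V-\{i\}$. If $H$ is flexible, then $m_i=\sum_{k\ne i}u_k-\sum_{j<n}s_j$. Hence $u_i+m_i$ is constant, which g ives uniqueness and integrality. The last column has a tight edge, so a tight perfect matching exists. Complementary slackness finishes the proof. ∎

Denote this vector by $U$, normalised by $U_n=0$.

It is convenient to begin with independent *geometric* costs, $\Pr(c_{ij}=k)=(1-q)q^k$ for $k\ge0$, where $q=1-1/L$. Put $w=(1-q)/q=1/(L-1)$. For a fixed integer vector $u$ and integers $s\le\max u$, define

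$$
A(s)=\{i:u_i\ge s\},\quad \rho(s)=|A(s)|,\quad G(s)=q^{\sum_i(u_i-s)^+},\quad g(s)=G(s-1).
$$

Then $G(s)=\Pr(s_j\le s)=g(s)(1+w)^{\rho(s)}$, and

$$
\Pr(s_j=s,\ N_j=N)=g(s)\,w^{|N|}\qquad(\emptyset\ne N\subseteq A(s)). \tag{2}
$$

This suggests a more general setting. A *level model* consists of an integer vector $u$, a number $w>0$, a root $r\in V$, and summable weights $g(s)\ge0$ with $g(s)>0$ for some $s\le\min u$. Each of $n-1$ columns receives a level $s_j$ and a set $N_j\subseteq A(s_j)$. The probability of a configuration is proportional to $\prod_jg(s_j)w^{|N_j|}$ if the resulting graph $H$ is flexible, and is zero otherwise. In a level model, $Z$ denotes the number of perfect matchings of $H-r$.

By Lemma 1 and (2), conditioning geometric costs on $U=u$ and $N_n=\{r\}$ gives a level model, and the two meanings of $Z$ agree.

## 3 Ties in the ranking

### 3.1 A limit common to regular level models

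Fix a level model. Take a configuration and a perfect matching of $H-r$, and name each column after the row matched to it. Let $D$ be the digraph on $V$ with an arc $j\to i$ whenever $i\in N_j-\{j\}$. No arc leaves $r$. Following alternating paths shows that $H$ is flexible exactly when every vertex of $D$ can reach $r$. Also, $Z$ is the number of families of vertex-disjoint cycles of $D$, including the empty family.

Let every vertex other than $r$ select one outgoing arc uniformly, and let $\tau=\tau(D)>0$ be the probability that no cycle results. An acyclic selection is a spanning tree $T$ directed to $r$. Write $p(j)$ for the parent of $j$ in $T$. Call the other arcs of $D$ *extra*, and let $e_j$ be the number of extra arcs leaving $j$.

Divide the weight of a configuration equally among its $Z$ matchings, and then equally among the $\tau\prod_j(1+e_j)$ trees of each resulting digraph. For any function $\psi$, this gives

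$$
\mathbb E\,\psi(Z)=\frac{\mathbb E_Q[\psi(Z)/(Z\tau)]}{\mathbb E_Q[1/(Z\tau)]}. \tag{3}
$$

Here $Q$ is the law on triples (tree, levels, extra arcs) with weights $\prod_{j\ne r}g(s_j)w^{e_j}/(1+e_j)$, where $j$ and its out-neighbours must lie in $A(s_j)$.

Summing over the extra arcs of a vertex of level $s$ produces the factor

$$
b(s)=\int_0^1(1+wz)^{\rho(s)-2}\,dz .
$$

The same formula is used when $\rho(s)=1$. Put $d_i=\sum_{s\le u_i}\rho(s)g(s)b(s)$, and consider the following Markov chain on $V$. From $i$, choose a level $s\le u_i$ with probability $\rho(s)g(s)b(s)/d_i$, and move to a uniform element of $A(s)$. Its transition matrix $P$ satisfies

$$
d_iP(i,j)=\sum_s g(s)b(s)\,\mathbf 1_{A(s)}(i)\,\mathbf 1_{A(s)}(j).
$$

So the chain is reversible, its stationary law is $\pi_i=d_i/\sum_kd_k$, and its eigenvalues are nonnegative.

Under $Q$, a tree has probability proportional to $\prod_{j\ne r}P(j,p(j))$. Given the tree, the levels are independent, and $s_j$ is distributed as the level of a step from $j$ to $p(j)$. Given the tree and the levels, different vertices receive their extra arcs independently. Any $k$ specified arcs are all extra with probability at most $w^k$. When $nw\to0$, a single arc $j\to y$ with $y\in A(s_j)-\{j,p(j)\}$ is extra with probability $(1+O(nw))w/2$.

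Let $\alpha(y)$ be the probability that a step of the stationary chain has level at most $u_y$, and put

$$
\sigma=\Bigl(\sum_j\pi_j^2\Bigr)^{-1/2},\qquad x_n=w\sigma\sum_y\alpha(y).
$$

A sequence of level models with $n\to\infty$ is *regular* if, for some fixed integer $\Lambda$ and all $i,j$:

- **(R1)** $wn^{3/2}\le\Lambda$, $\ \pi_j\le\Lambda/n$ and $P(r,j)\le\Lambda\pi_j$;
- **(R2)** $\operatorname{tr}P\le\Lambda$ and $P(i,j)\le\Lambda n^{-1/5}$;
- **(R3)** there is a set $V_0$ of at least $n/\Lambda$ rows such that $P(i,j)\ge1/(\Lambda n)$ whenever $j\in V_0$.

Regularity is assumed in the rest of this subsection, where $c,C$ denote positive constants depending only on $\Lambda$. Note that $\sqrt{n/\Lambda}\le\sigma\le\sqrt n$. By (R3), the eigenvalue $1$ of $P$ is simple and the others are at most $1-\gamma$, where $\gamma=\Lambda^{-2}$.

**Lemma 2.** *Let $S$ be a tree on a subset of $V$, directed to $r$, with parent map $p$. Then*

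$$
Q(S\subseteq T)=\Theta(S)\,\frac{\pi(S)}{\pi_r}\prod_{j\in S-r}P(j,p(j)),
\qquad 1\le\Theta(S)\le\exp\Bigl(\gamma^{-1}\sum_{j\in S}P(j,j)\Bigr).
$$

*Proof.* By the matrix-tree theorem, the probability equals the displayed product multiplied by $\det(I-P)_{V-S}/\det(I-P)_{V-r}$, where subscripts denote principal submatrices.

Conjugation by a diagonal matrix turns $P$ into the symmetric matrix $\hat P=\phi\phi^{\mathsf T}+R$. Here $\phi_i=\sqrt{\pi_i}$, $R\phi=0$ and $0\preceq R\preceq(1-\gamma)I$. Put $\Gamma=(I-R)^{-1}$, so that $I\preceq\Gamma\preceq I+\hat P/\gamma$. For $0<z<1$, Jacobi's identity gives

$$
\det(I-z\hat P)_{V-S}=(1-z)\det(I-zR)\,\det\Bigl((I-zR)^{-1}+\frac{z}{1-z}\phi\phi^{\mathsf T}\Bigr)_S .
$$

As $z\to1$, this tends to $\det(I-R)\,\phi_S^{\mathsf T}\operatorname{adj}(\Gamma_S)\phi_S$. For $S=\{r\}$ the limit is $\det(I-R)\,\pi_r$. Finally, the eigenvalues of $\operatorname{adj}(\Gamma_S)$ lie between $1$ and $\det\Gamma_S\le\exp\operatorname{tr}(\Gamma_S-I)$. ∎

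For $y=(y_1,\dots,y_k)$, let $S(y)$ be the union of the paths of $T$ from the $y_a$ to $r$, together with the levels along them. Suppose that no $y_a$ equals $r$, and run independent chains $X^1,\dots,X^k$ from $y_1,\dots,y_k$.

For $\ell\ge1$, build $S_\ell$ as follows. Its first branch is $X^1_0,\dots,X^1_{\ell-1},r$, the level of the last step being drawn from its conditional law. For $a=2,\dots,k$, add the trajectory of $X^a$ up to its first visit to the part already built. Call $\ell$ *valid* if no branch repeats one of its own vertices. By Lemma 2, for any bounded function $\varphi$,

$$
\mathbb E_Q\,\varphi(S(y))=\mathbb E\sum_{\ell\text{ valid}}\frac{P(X^1_{\ell-1},r)}{\pi_r}\,\pi(S_\ell)\,\Theta(S_\ell)\,\varphi(S_\ell). \tag{4}
$$

By reversibility and (R1), the function $P(\cdot,r)/\pi_r$ is at most $\Lambda$. Its stationary mean is $1$.

**Lemma 3.** *For all $k,m\ge1$ and $y\in V^k$, $\ Q(|S(y)|\ge m)\le C^ke^{-cm^2/n}$. Consequently $\mathbb E_Q|S(y)|^k\le(C\sqrt{kn})^k$.*

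*Proof.* We may discard entries equal to $r$ and assume $k+3\le m\le n$. By (R3), each step of the construction can be driven by an independent uniform draw from $\Lambda n$ symbols that include $V_0$. The chain moves to the symbol drawn whenever that symbol lies in $V_0$.

If $\ell$ is valid and $|S_\ell|\ge m$, then at least $m'=m-k-1$ steps are made, and fewer than $k$ of them land on an earlier vertex. So $J<k$, where $J$ counts the elements of $V_0$ that occur at least twice in the first $m'$ draws. Each element does so with probability at least $c(m'/n)^2$. Occupancy numbers are negatively associated [7], whence

$$
\Pr(J<k)\le e^k\,\mathbb E\,e^{-J}\le e^{k-cm'^2/n}.
$$

Now (4), (R1) and (R2) give $Q(m\le|S(y)|<2m)\le C(m^2/n)\,e^{k-cm'^2/n}$. Use $m'^2/n\ge m^2/(2n)-(k+1)$ and sum over dyadic ranges. The moment bound follows by integration. ∎

**Lemma 4.** *Fix $k$ and $M$. Run $k$ independent chains for $M\sigma$ steps from distinct vertices other than $r$. The following hold uniformly in those vertices.*

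1. *After division of time by $\sigma$, the unordered pairs of distinct (chain, time) indices with equal states converge to a Poisson process of unit intensity.*
2. *With probability tending to $1$, no chain visits $r$. Also, $\sum_{a,t}P(X^a_t,X^a_t)\to0$ in probability.*
3. *Let $f\ge0$ be a function of a step and its level, bounded by a constant, with stationary mean $\bar f$. The sum of $f$ over the first $t\sigma$ steps of a chain is $\sigma(t\bar f+o(1))$ in probability, uniformly for $t\le M$.*

*Proof.* Generate each chain by independent random maps $V\to V$. By (R3), each map can be taken to be constant with probability at least $\gamma$. Put $h=\lceil\log^2n\rceil$. Outside an event of probability $O(n^{-10})$, each state after time $h$ is determined by the last $h$ maps and agrees with a stationary chain. Up to that error, these states form a stationary $h$-dependent sequence. Part 3 follows from Chebyshev's inequality and monotonicity in $t$.

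Consider coincidences involving $r$ or a time at most $h$. Their total probability is $O(h^2n^{-1/5}+h/\sqrt n)$, using (R2) when the other time is at most $2h$ and (R1) otherwise. The sum in part 2 has mean $O(hn^{-1/5}+n^{-1/2})$. This proves part 2.

Two stationary states $i\ge1$ steps apart coincide with probability at most $(\Lambda/n)\operatorname{tr}P^i\le\Lambda^2/n$. So pairs at most $3h$ steps apart in one chain can also be ignored. Each remaining pair coincides with probability $\sigma^{-2}+O(n^{-10})$.

Call two remaining pairs neighbours if an index of one is within $h$ steps of an index of the other, in the same chain. By [2, Theorem 2], the indicators are within total variation distance $O(\beta_1+\beta_2)$ of independent Poisson variables with the same means. Here $\beta_1$ sums the products of probabilities over neighbours, and $\beta_2$ sums the joint probabilities over distinct neighbours.

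There are $O(hn^{3/2})$ neighbouring pairs, so $\beta_1\to0$. If one of the four indices is more than $h$ away from the other three, the joint probability is $O(n^{-2})$. In the other $O(nh^2)$ cases, the indices form two independent groups, each containing one index of each pair. Given the first coincidence, the second then has probability at most $\Lambda n^{-1/5}$, by reversibility and (R2). Thus $\beta_2\to0$, which proves part 1. ∎

**Theorem 1.** *For every $x\in[0,\infty)$ there is a random positive integer $Z_x$ such that, in every regular sequence of level models with $x_n\to x$, $Z$ converges to $Z_x$ in distribution and $\mathbb EZ\to\mathbb EZ_x<\infty$.*

*Proof.* Let $\Psi$ be either $Z$ or $\psi(Z)/(Z\tau)$, where $|\psi(m)|\le m^2$. We show that $\mathbb E_Q\Psi$ has a finite limit depending only on $\Psi$ and $x$.

*Expansion.* For a set $Y$ of extra arcs, let $\Psi(Y)$ be the value of $\Psi$ on $T\cup Y$, and put

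$$
\mu(Y)=\sum_{Y'\subseteq Y}(-1)^{|Y-Y'|}\Psi(Y').
$$

Then $\Psi(D)=\sum_Y\mu(Y)$. A family of disjoint cycles is determined by its extra arcs, so $Z\le2^{|Y|}$ on $T\cup Y$. Also $\tau\ge2^{-|Y|}$, because selecting $T$ creates no cycle. Hence $|\mu(Y)|\le5^{|Y|}$.

An arc whose tail lies on no cycle of $T\cup Y$ affects neither $Z$ nor $\tau$, for any subset of $Y$. If $Y$ contains such an arc, then $\mu(Y)=0$. So $\mu(Y)\ne0$ requires all tails to lie in $S(y)$, where $y$ lists the heads. In that case $\mu(Y)$ depends only on $S(y)\cup Y$, and it is unchanged by subdividing arcs of $S(y)$.

The sets of size $k$ therefore contribute

$$
t_k=\frac1{k!}\sum_{y\in V^k}\mathbb E_Q\,\varphi_y(S(y)).
$$

Here $\varphi_y(S)$ is a sum over tails $j_1,\dots,j_k\in S-r$ giving distinct arcs $j_a\to y_a$. Each term is $\mu$ of these arcs, multiplied by the conditional probability that they are all extra. Since $|\varphi_y(S)|\le(5w|S|)^k$, Lemma 3 and (R1) give

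$$
|t_k|\le(C/\sqrt k)^k\qquad(k\ge1).
$$

It is thus enough to find the limit of $t_k$ for fixed $k$. Tuples $y$ with a repetition, or containing $r$, contribute $O(1/n)$ and may be dropped.

*Limit of one term.* We claim that, uniformly over the other tuples,

$$
\mathbb E_Q\,\varphi_y(S(y))=(w\sigma/2)^k\Bigl(\kappa_k\prod_a\alpha(y_a)+o(1)\Bigr), \tag{5}
$$

where $\kappa_k$ depends only on $k$ and $\Psi$.

First restrict (4) to $|S_\ell|\le M\sigma$, and measure lengths in units of $\sigma$. Choices of tails that coincide with one another, with a head, or with a branch point contribute $O(w^k\sigma^{k-1})$. So do choices with $p(j_a)=y_a$. Lemma 4 gives the following approximations, in probability:

- $\Theta(S_\ell)=1+o(1)$ and $\sigma\pi(S_\ell)=|S_\ell|/\sigma+o(1)$;
- summation over $\ell$, with weights $P(X^1_{\ell-1},r)/(\sigma\pi_r)$, becomes Lebesgue integration in $t=\ell/\sigma$;
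- summation over tails $j_a$ with $s_{j_a}\le u_{y_a}$, with weights $1/\sigma$, becomes $\alpha(y_a)$ times integration along the branches.

The validity of $\ell$, and the shape and branch lengths of $S_\ell$, are determined by $\ell$ and the coincidences. The value of $\mu$ is determined by that shape and the order of the tails along it. The limiting Poisson process almost surely has finitely many points, with distinct coordinates. Hence, outside a null set of values of $t$ and of tail positions, validity, the size restriction and $\mu$ are unchanged by small displacements.

It follows that the restricted sum in (4), divided by $(w\sigma/2)^k$, is asymptotically distributed as $\prod_a\alpha(y_a)$ times a functional of the Poisson process. This functional depends only on $k$, $M$ and $\Psi$. The normalised sum is bounded for fixed $k$ and $M$, so expectations converge too. By Lemma 3, the error caused by the restriction tends to zero as $M\to\infty$, uniformly in $n$. This proves (5).

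Summing (5) over $y$ gives $t_k\to\kappa_k(x/2)^k/k!$, so $\mathbb E_Q\Psi$ converges as required. The denominator in (3) is at least $1/\mathbb E_QZ$, by Jensen's inequality, and so has a positive limit. Thus $\mathbb E\psi(Z)$ has a limit depending only on $\psi$ and $x$. The choice $\psi(m)=m^2$ gives uniform integrability of $Z$, and indicator functions give the limit law. ∎

### 3.2 Evaluation of the limit

The *flat model* has $u=0$, $g(0)=1$, and $g(s)=0$ otherwise. In it, $H$ is any flexible graph, with probability proportional to $w^{|H|}$, where $|H|$ counts edges. Here $P(i,j)=1/n$ and $x_n=wn^{3/2}$, and the sequence is regular whenever $x_n$ is bounded. Put $\nu=\binom{n-1}2$ and

$$
f_n=\sum_{H\text{ flexible}}w^{|H|-2(n-1)}.
$$

This is the face-counting polynomial of $\mathcal P$. The faces of such polytopes were studied by Pak [15].

**Lemma 5.** *If $wn^{3/2}$ is bounded, then $f_n=(1+o(1))\,(n-1)!\,n^{n-2}(1+w)^{\nu}$.*

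*Proof.* The support of a vertex of $\mathcal P$ is a flexible forest. Every column has degree at least $2$ in it, so it is a spanning tree with all column degrees equal to $2$. Conversely, every such tree is flexible. These trees correspond to the $(n-1)!\,n^{n-2}$ trees on $V$ with edges labelled by the columns. Each has $2\nu$ non-tree edges.

Break ties with the auxiliary costs $\zeta_{ij}=\xi_j\varepsilon^ji$, where $\xi_j=\pm1$ and $\varepsilon>0$ is sufficiently small. The reduced cost of a non-tree edge is the alternating sum of $\zeta$ around its fundamental cycle. It is nonzero, and its sign is decided by the lowest-numbered column on that cycle.

Every flexible $H$ contains a unique $\zeta$-optimal tree $T$. This tree is characterised by all edges of $H-T$ having positive reduced cost. Therefore

$$
f_n=\sum_T(1+w)^{\nu+W(T)/2},
$$

where $W(T)$ is the number of positive non-tree edges minus the number of negative ones. Grouping the edges by their deciding column gives $W=\sum_j\xi_jW_j$, with $W_j$ independent of $\xi$.

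Delete columns $1,\dots,j-1$ from $T$, and let $m_j$ be the number of rows in the component of column $j$. That column splits its component into two parts, with $m'$ and $m''$ rows and with $m'-1$ and $m''-1$ columns. It decides the following edges:

- fewer than $m_j$ edges incident with itself;
- the $(m'-1)m''$ edges from columns of the first part to rows of the second, all of one sign;
- the $(m''-1)m'$ edges from columns of the second part to rows of the first, all of the opposite sign.

The last two classes nearly cancel, so $|W_j|\le m_j+|m'-m''|\le2m_j$.

Since $f_n$ does not depend on $\xi$, we may average over independent uniform signs. With $T$ uniform,

$$
1\le\frac{f_n}{(n-1)!\,n^{n-2}(1+w)^\nu}
=\mathbb E\prod_j\cosh\Bigl(\tfrac12W_j\log(1+w)\Bigr)
\le\mathbb E\exp\Bigl(\tfrac12w^2n\sum_jm_j\Bigr).
$$

The exponent is at most $w^2n^3$, which is bounded. It is therefore enough to show that $\mathbb E\sum_jm_j=o(n^2)$.

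A row is counted in $m_j$ exactly when $j$ is the smallest label on the path from that row up to and including edge $j$. The labels are in uniformly random order, so

$$
\mathbb E\sum_jm_j=\sum_{v\ne v'}\mathbb E\,\frac1{\operatorname{dist}(v,v')},
$$

with distances taken in a uniform tree on $V$. A given path with $d$ edges lies in that tree with probability $(d+1)n^{-d}$. Hence $\Pr(\operatorname{dist}(v,v')=d)\le(d+1)/n$. Splitting at $d=\sqrt n$ shows that the sum is $O(n^{3/2})$. ∎

**Theorem 2.** *For $0\le x<\infty$, $\ \Pr(Z_x=1)=\mathbb E\,e^{-x\mathcal B}$ and $\mathbb EZ_x=\mathbb E\,e^{x\mathcal B}$.*

*Proof.* By Theorem 1, we may use the flat model with $wn^{3/2}\to x$. Sum $w^{|D|-(n-1)}$ over the digraphs $D$ of Section 3.1, where $|D|$ counts arcs, and multiply by $(n-1)!/f_n$. The result is $\mathbb EZ$. Restricting the sum to acyclic $D$ gives $\Pr(Z=1)$.

For a tree $T$ on $V$ rooted at $r$, let $\operatorname{pos}(j)\in\{1,\dots,n\}$ be the position of $j$ in breadth-first order, with siblings ordered by label. Put

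$$
\operatorname{ar}(T)=\sum_{j\ne r}\bigl(\operatorname{pos}(j)-\operatorname{pos}(p(j))-1\bigr).
$$

Explore $D$ with a queue that starts at $r$. For acyclic $D$, append a vertex when the *last* of its out-neighbours is served, and make that neighbour its parent. Simultaneous arrivals are ordered by label. The resulting tree is $T$ exactly when $D\supseteq T$ and every other arc $j\to i$ has $\operatorname{pos}(i)<\operatorname{pos}(p(j))$. There are $\nu-\operatorname{ar}(T)$ such optional arcs.

For arbitrary $D$, append a vertex when the *first* of its out-neighbours is served. The optional arcs are now the other $\nu+\operatorname{ar}(T)$ non-tree arcs. By Lemma 5, with $T$ uniform,

$$
\Pr(Z=1)=(1+o(1))\,\mathbb E(1+w)^{-\operatorname{ar}(T)},\qquad
\mathbb EZ=(1+o(1))\,\mathbb E(1+w)^{\operatorname{ar}(T)}.
$$

The sequence $(\operatorname{pos}(p(j)))_{j\ne r}$ is a uniform parking function of length $n-1$, and $\operatorname{ar}(T)$ is its total displacement. It is known that $n^{-3/2}\operatorname{ar}(T)\to\mathcal B$ in distribution [8, 10]. This gives the first formula.

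By Theorem 1, the second expectation stays bounded for every finite $x$. Applying this with a larger $x$ gives uniform integrability, and the second formula follows. ∎

### 3.3 Random integer costs

Throughout this subsection $n^{3/2}/(\sqrt3L)\to x<\infty$, so $w=O(n^{-3/2})$. Call $u$ *typical* if, after sorting the rows so that $u_1\le\dots\le u_n$,

$$
|G(u_j)-j/n|\le2n^{-1/5}\qquad\text{for all }j.
$$

**Lemma 6.** *For geometric costs, $U$ is typical with probability tending to $1$.*

*Proof.* Fix $u$. By (2), the probability that a column is tight at row $j$ and at some other row is

$$
\sum_{s\le u_j}g(s)\,w\bigl((1+w)^{\rho(s)-1}-1\bigr)\le w\sum_{s\le u_j}\bigl(G(s)-G(s-1)\bigr)=wG(u_j).
$$

If $U=u$, all columns of $H$ have degree at least $2$, and they can be matched avoiding a fixed row of maximum potential. That row has $G=1$. With $\delta=\log(1+w)$, a union bound gives

$$
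\Pr(U=u)\le(n-1)!\,w^{n-1}\prod_jG(u_j)=(n-1)!\,w^{n-1}e^{-\delta\sum_{i<j}|u_i-u_j|}.
$$

Let $v$ be a real random vector with $v_n=0$ and density proportional to $e^{-\delta\sum_{i<j}|v_i-v_j|}$. This is the law that appears in [11, 14]. Its sorted gaps are independent exponentials with rates $\delta k(n-k)$, $1\le k<n$, so the normalising factor is $\delta^{n-1}(n-1)!/n$. Rounding down changes each $|v_i-v_j|$ by at most $1$. Therefore

$$
\Pr(U=u)\le n(w/\delta)^{n-1}e^{\delta n^2/2}\Pr(\lfloor v\rfloor=u)=e^{O(\sqrt n)}\Pr(\lfloor v\rfloor=u).
$$

Sort $v$ and put $\lambda_j=\exp(-\delta\sum_i(v_i-v_j)^+)$. Then $\lambda_n=1$, and the variables $k\log(\lambda_{k+1}/\lambda_k)$ are independent standard exponentials. Thus $\lambda_1,\dots,\lambda_{n-1}$ are the order statistics of $n-1$ uniform variables.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j|\lambda_j-j/n|\le n^{-1/5}$ except with probability $O(e^{-n^{3/5}})$. Rounding changes each $\lambda_j$ by $O(\delta n)=O(n^{-1/2})$. So $U$ is atypical with probability at most $e^{O(\sqrt n)-n^{3/5}}$. ∎

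**Lemma 7.** *Uniform costs on $\{0,\dots,L-1\}$ and geometric costs can be coupled so that, with probability tending to $1$, they have the same optimal assignments.*

*Proof.* Put $\theta=\lceil Ln^{-3/4}\rceil$, and call an edge *cheap* if its cost is below $\theta$. In both models this has probability $(1+o(1))n^{-3/4}$.

With high probability, every set of $m$ rows, or of $m$ columns, has at least $\min(n^{1/5}m,\,0.6n)$ neighbours through cheap edges. Indeed, for large $n$ the probability of failure is at most

$$
2\sum_{m\ge1}n^{m+n^{1/5}m}e^{-0.3\,mn^{1/4}}=o(1).
$$

Assume this property, and contract the edges of any assignment to obtain a digraph. From any vertex, five cheap steps forward reach more than half of the vertices, and so do five cheap steps backward. Each vertex therefore lies on a cycle of at most ten cheap arcs, possibly a loop. Exchanging along that cycle shows that an optimal assignment uses no cost of $10\theta$ or more. So the set of optima is determined by the truncated costs $\min(c_{ij},10\theta)$.

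Below $10\theta$, the two laws have total mass $O(n^{-3/4})$, and their atoms differ by a factor $1+O(n^{-3/4})$. The $\chi^2$-divergence of the truncated laws is thus $O(n^{-9/4})$ per entry. For the whole matrix it is $(1+O(n^{-9/4}))^{n^2}-1=o(1)$. Hence the truncated matrices can be made equal with high probability. ∎

**Theorem 3.** *Let the costs be independent and uniform on $L$ consecutive integers, where $n^{3/2}/(\sqrt3L)\to x\in[0,\infty)$. Then the number of optimal assignments converges in distribution to $Z_x$, whose mean is $\mathbb E\,e^{x\mathcal B}$. In particular,*

$$
\Pr\bigl(c(a_2)>c(a_1)\bigr)\to\mathbb E\,e^{-x\mathcal B}.
$$

*The same holds for geometric costs with $q=1-1/L$.*

*Proof.* Adding a constant to all costs does not affect the ranking, so by Lemma 7 it suffices to treat geometric costs. By Lemma 6, we may condition on a typical $U=u$. Sort the rows by potential and put

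$$
\Delta(s)=G(s)-G(s-1),\qquad F_j=\sum_{s\le u_j}\frac{\Delta(s)}{\rho(s)}.
$$

Then

$$
\sum_jF_j=1,\qquad \frac{G(u_j)}n\le F_j\le\frac{G(u_j)}{n-j+1}. \tag{6}
$$

Since $nw\to0$, we have $\Delta(s)\sim w\rho(s)g(s)b(s)$ uniformly in $s$. Consequently, uniformly in $i$ and $j$,

$$
wd_i\sim G(u_i),\qquad \pi_i\sim\frac{2G(u_i)}n,\qquad P(i,j)\sim\frac{F_{\min(i,j)}}{G(u_i)}. \tag{7}
$$

*The root.* The last column is independent of $U$. By (2), $\Pr(N_n=\{r\}\mid U=u)\sim F_r$, so $N_n$ is a singleton with high probability.

Fix $\eta\in(0,1/4)$. By (6), the rows $r<\eta n$ have total $F$-mass at most $2\eta$. For the rows $r>(1-\eta)n$, split the sums over levels at $u_m$, where $m=\lfloor(1-\sqrt\eta)n\rfloor$. At levels up to $u_m$, these rows form a fraction at most $\sqrt\eta+o(1)$ of $A(s)$. The higher levels have total $\Delta$-mass $1-G(u_m)=\sqrt\eta+o(1)$. Thus, except with probability $4\sqrt\eta+o(1)$, we have $N_n=\{r\}$ with $\eta n\le r\le(1-\eta)n$.

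*Regularity.* For such a root, (6) and (7) give $\pi_j\le3/n$ and $P(r,j)/\pi_j=O(\eta^{-2})$, which is (R1).

Next, $F_j/G(u_j)$ is at most $2/n$ for $j\le n/2$, and at most $3F_j$ for $j>n/2$. Hence $\operatorname{tr}P=O(1)$. With $m=n-\lceil\sqrt n\rceil$,

$$
F_n\le F_m+1-G(u_m)=O(n^{-1/5}),
$$

so all entries of $P$ are $O(n^{-1/5})$. This is (R2).

Finally, let $j>n/2$. The ratio $F_{\min(i,j)}/G(u_i)$ is at least $1/n$ if $i\le j$, and at least $F_j\ge1/(3n)$ otherwise. This is (R3).

*The parameter.* By (7) and typicality, $\sum_j\pi_j^2\sim4/(3n)$. The level of a stationary step has law proportional to $\rho^2gb$, so

$$
\sum_y\alpha(y)\sim\frac{\sum_s\Delta(s)\rho(s)^2}{\sum_s\Delta(s)\rho(s)}
=\frac{\sum_{i,j}G(u_{\min(i,j)})}{\sum_iG(u_i)}\sim\frac{n^2/3}{n/2}=\frac{2n}3 .
$$

Therefore

$$
x_n\sim w\sqrt{\frac{3n}{4}}\cdot\frac{2n}{3}=\frac{wn^{3/2}}{\sqrt3}\longrightarrow x.
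$$

Theorem 1 applies to every sequence of such pairs $(u,r)$, and so applies uniformly over them. Letting $\eta\to0$ shows that $Z$ converges in distribution to $Z_x$. Theorem 2 gives the formulas. ∎

## 4 Numerical values

Table 1 evaluates the limiting formulas at the sizes of the second test-bed of [17], for which $L=1001$. These are not simulation results, and Theorem 3 gives no error bound for a particular $n$.

**Table 1.** Limiting values at $x=n^{3/2}/(1001\sqrt3)$

| $n$ | $x$ | $\Pr(Z_x=1)$ | $\mathbb EZ_x$ |
|---|---|---|---|
| 50 | 0.204 | 0.88 | 1.1 |
| 100 | 0.577 | 0.70 | 1.4 |
| 150 | 1.060 | 0.52 | 2.0 |
| 200 | 1.631 | 0.37 | 2.9 |

The limiting probability of uniqueness equals $1/2$ at $L\approx0.51\,n^{3/2}$. Since $\mathbb E\mathcal B=\sqrt{\pi/8}$, it is $1-\sqrt{\pi/8}\,x+O(x^2)$ for small $x$. For large $x$ it is asymptotic to the first term of (1), whose exponent is approximately $-1.856\,x^{2/3}$.

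## 5 Conclusions

For independent costs uniform on $L$ consecutive integers, ties at the top of the assignment ranking appear when $L$ is of order $n^{3/2}$. Whenever $n^{3/2}/L$ has a finite limit, the number of optima has a limit law. Its mass at $1$ and its mean are the values of the moment generating function of the Brownian excursion area at two opposite points.

Two questions remain open. The limit in (1) tends to zero as $x\to\infty$, but the proof requires $n^{3/2}/L$ to be bounded, so it does not establish non-uniqueness for every $L=o(n^{3/2})$. Also, no closed form has been obtained for $\Pr(Z_x=m)$ when $m\ge2$.
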